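# Robust Maximum Capture Facility Location with Shared Parameters: Optimal Guarantees in Terms of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A firm opens at most $C$ facilities and wants to capture as much demand as possible in the worst case over a convex set of choice parameters. We allow the $d$ uncertain parameters to be shared by all customer zones, as estimated taste coefficients are. Contrary to a claim of Dam, Ta and Mai, the worst-case objective is not submodular, and greedy can be arbitrarily bad even with one zone and $d=1$. We prove that, nevertheless, for every fixed $d$ there is a randomized polynomial-time $(1-1/e-\epsilon)$-approximation under generalized extreme value (GEV) models, whatever the size and shape of the convex set. The algorithm returns one set of locations and never exceeds the budget. It extends to every additive random utility model, with a running time that is also polynomial in the inverse of the optimal market share. We also determine the cost of a growing dimension. For $C\ge d^3$, the best ratio achievable in time $2^{O(d)}\mathrm{poly}$ is $\Theta(\min\{1,(\log C)/d\})$, assuming the randomized exponential time hypothesis.

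**Keywords:** Facility location, maximum capture, random utility maximization, robust optimization, approximation algorithms, Helly's theorem

## 1 Introduction

A firm entering a competitive market chooses its sites using a model of how customers choose among facilities. Random utility maximization (RUM) models are the standard tool. In applications, their utilities are built from a few coefficients, such as sensitivities to distance and price, which are estimated from pooled data. An error in one coefficient therefore moves the utilities of all zones together.

We study the maximum capture problem (MCP) under this kind of uncertainty. Dam, Ta and Mai (2023), henceforth DTM, introduced a robust MCP in which every zone has its own independent convex uncertainty set. They exclude coupled sets, for which even the adversary's problem is non-convex. For independent sets, they state that the worst-case objective is submodular, so that greedy achieves $1-1/e$. We show that this statement is false. This reopens their central question: can a firm protect itself against estimation errors and keep the guarantee available for the deterministic problem?

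**Our contributions:** We answer the question in terms of the dimension $d$ of the uncertainty set and the budget $C$. Once $C$ exceeds a constant multiple of a threshold $C_0=O(d^2\epsilon^{-3}\log(1/\epsilon))$, our algorithm achieves the ratio
$$
\Big(1-\frac1e-\epsilon\Big)\Bigg(1+\sqrt{\frac{2d}{\ln (C/C_0)}}\Bigg)^{-2}
$$
(Theorem 2). The diameter of the uncertainty set does not appear. This gives the following picture.

- For fixed $d$ and every budget, $1-1/e-\epsilon$ is achievable in polynomial time. The constant $1-1/e$ is optimal even without uncertainty.
- The same ratio holds for $d\le c\,\epsilon^2\ln C$, where $c>0$ is an absolute constant. The exponent of the running time is then independent of $d$ and $\epsilon$.
- For $C\ge d^3$, the ratio $\Omega(\min\{1,(\log C)/d\})$ is achievable in time $2^{O(d)}\mathrm{poly}$. A matching hardness result holds under the multinomial logit (MNL) model (Theorem 3).

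The theorem also permits several candidate choice models, and it yields a guarantee for moment-based distributional ambiguity. DTM list both model misspecification and distributional robustness as open directions.

The key step is a replacement for submodularity (Theorem 1). Every solution admits weights on its locations, with a total independent of its size, such that deleting any light subset causes a controlled loss under all parameters simultaneously.

**Literature review:** Benati and Hansen (2002) formulated the MCP under MNL. Ljubić and Moreno (2018) and Mai and Lodi (2020) developed exact methods. Dam, Ta and Mai (2022) proved submodularity for the deterministic problem under GEV models, and our counterexample does not affect that result. Mehmanchi et al. (2020) give integer programming formulations for robust fractional programs with budgeted uncertainty.

Maximizing the minimum of many monotone submodular functions is inapproximable (Krause et al., 2008). The ratio $1-1/e-\epsilon$ is known for a constant number $N$ of functions (Chekuri et al., 2010) and for $N$ small relative to the budget (Udwani, 2018). Spaeh and Miyauchi (2025) require $C=\Omega(N\epsilon^{-3}\log N)$. Discretizing the parameters does not reduce our problem to these results, because even for $d=1$ the grid can have far more than $C$ points. Chen et al. (2017) handle many scenarios, and Kalimeris et al. (2019) handle a low-dimensional continuum of influence models, but both return a lottery or exceed the budget. We know of no earlier guarantee for our problem that holds for a single feasible set, independently of the width of a general convex uncertainty set.

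The proofs borrow several ideas. The thinning argument is in the style of Clarkson and Shor (1989), and Proposition 2 is a Poisson analogue of bounds for random convex programs (Calafiore and Campi, 2006). Raising the weights of violated constraints goes back to Clarkson (1995). Dughmi et al. (2011) used Poisson rounding to make coverage problems convex. Treating elements with large marginal values separately follows Chekuri et al. (2010), and our update rule is online gradient descent (Zinkevich, 2003).

**Paper outline:** Section 2 recalls the deterministic problem. Section 3 develops the structure of the robust problem, Section 4 gives the algorithm, and Section 5 proves hardness. Section 6 concludes. The appendix contains three routine proofs.

**Notation:** We write $[m]=\{1,\dots,m\}$, $x(R)=\sum_{j\in R}x_j$ and $\alpha=1-1/e$. For a nonnegative vector $x$, the notation $S\sim x$ means that $S$ contains each $j$ independently with probability $1-e^{-x_j}$. Entries of $x$ may exceed 1.

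## 2 Background: Deterministic MCP under RUM

### 2.1 Additive RUM and the GEV Family

There are $m$ candidate locations and a finite set $I$ of zones. Zone $i$ has demand $q_i\ge0$. A customer in zone $i$ has utility $v_{ij}+\zeta_j$ for location $j$, net of the competitor's utility. The noise vector $\zeta\in\mathbb R^m$ has an arbitrary law $P_i$. Location $j$ *captures* the customer if $v_{ij}+\zeta_j>0$.

In a GEV model with generating function $G^i$ (McFadden, 1978), we have $\zeta_j=\xi_j+\ln E$. Here $E$ is a standard exponential variable, independent of $\xi$, and
$$\Pr[\xi\le t]=\exp\big(-G^i(e^{-t_1},\dots,e^{-t_m})\big).$$
The function $G^i$ is homogeneous of degree one. Hence some location of $S$ captures the customer with probability $G^i(Y)/(1+G^i(Y))$, where $Y_j=e^{v_{ij}}$ for $j\in S$ and $Y_j=0$ otherwise. MNL is the case $G^i(Y)=\sum_jY_j$.

### 2.2 The Deterministic MCP

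Given an integer $1\le C\le m$, the MCP maximizes
$$
f(S)=\sum_{i\in I}q_i\,P_i\{\zeta:\ v_{ij}+\zeta_j>0\text{ for some }j\in S\}\tag{1}
$$
over $|S|\le C$. This is a coverage function, so it is nonnegative, monotone and submodular, and greedy achieves $\alpha$ (Nemhauser et al., 1978). MNL instances with utilities $\pm M$ approach maximum coverage as $M$ grows. No larger constant is therefore achievable in randomized polynomial time unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Feige, 1998).

## 3 Robust MCP

### 3.1 The Model and the Failure of Submodularity

Let $B\subset\mathbb R^d$ be nonempty, compact and convex, with $d\ge1$, and let every $v_{ij}(\beta)$ be affine in $\beta$. The noise laws do not depend on $\beta$. Write $f(S,\beta)$ for (1) with these utilities. The robust problem is
$$
\mathrm{OPT}=\max_{|S|\le C}f^{\rm WC}(S),\qquad f^{\rm WC}(S)=\inf_{\beta\in B}f(S,\beta).\tag{RMCP}
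$$
Every compact convex set of utility matrices has this form, with $d$ its affine dimension. In particular, DTM's model is included, with $d$ the sum of the dimensions of the zones' sets.

**Proposition 1 (Robustness destroys submodularity).** *Under MNL with one zone and $d=1$, the function $f^{\rm WC}$ need not be submodular, and greedy has no positive approximation ratio.*

**Proof.** Take unit demand, $C=2$, $B=[-M,M]$ and utilities $(\beta,-\beta,-M/2,-M/2)$. Then $f^{\rm WC}=\phi/(1+\phi)$, where $\phi(S)=\min_\beta\sum_{j\in S}e^{v_j(\beta)}$. We have $\phi(\{1\})=\phi(\{2\})=e^{-M}$ and $\phi(\{1,2\})=2$. Thus, for $M>\ln2$,
$$f^{\rm WC}(\{1,2\})=\tfrac23>f^{\rm WC}(\{1\})+f^{\rm WC}(\{2\}).$$
Greedy selects $\{3,4\}$, whose value is below $2e^{-M/2}$. ∎

This contradicts Theorem 2 and Corollary 1 of DTM, in the numbering of their arXiv version. The error lies in their Lemma 1, which extends the envelope formula to second derivatives. In our example, $\min_\beta(x_1e^\beta+x_2e^{-\beta})=2\sqrt{x_1x_2}$ near $x=(1/2,1/2)$. Its mixed derivative is positive, whereas that lemma would make it zero.

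### 3.2 Random Panels of Customers

A *panel* $\Pi$ of intensity $\lambda$ contains a $\mathrm{Poisson}(\lambda q_i)$ number of customers $(i,\zeta)$ from each zone $i$, with noise drawn from $P_i$. All draws are independent. Consider the parameters at which $S$ captures nobody in the panel:
$$
K(\Pi,S)=\{\beta\in B:\ v_{ij}(\beta)+\zeta_j\le0\ \text{ for all }(i,\zeta)\in\Pi,\ j\in S\}.
$$
This set is compact and convex, with one linear constraint for each customer–location pair. When it is nonempty, let $\hat\beta(\Pi,S)$ be its lexicographically smallest point.

At a fixed $\beta\in B$, the number of captured customers is Poisson with mean $\lambda f(S,\beta)$. Hence
$$
\Pr[\beta\in K(\Pi,S)]=e^{-\lambda f(S,\beta)}.\tag{2}
$$
We use two standard consequences of Helly's theorem, proved in Appendix A.1.

**Lemma 1 (Small certificates).**

(i) *If $K(\Pi,S)\ne\emptyset$, there are at most $d$ constraints such that every subsystem containing them has lexicographic minimum $\hat\beta(\Pi,S)$ over $B$.*

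(ii) *If $K(\Pi,S)=\emptyset$, then $K(\Pi,D)=\emptyset$ for some $D\subseteq S$ with $|D|\le d+1$.*

Define $\Phi_\lambda(S)=\Pr[K(\Pi,S)\ne\emptyset]$. Although the adversary's problem is non-convex, the feasibility of this random convex system determines its value approximately.

**Proposition 2 (Panels measure the worst case).** *For all $S$, $\lambda>0$ and $\theta\in(0,1)$,*
$$
e^{-\lambda f^{\rm WC}(S)}\le\Phi_\lambda(S)\le\theta^{-d}e^{-(1-\theta)\lambda f^{\rm WC}(S)}.
$$

**Proof.** The first inequality follows from (2). For the second, mark each customer independently with probability $\theta$. The marked and unmarked customers form independent panels $\Pi'$ and $\Pi''$, of intensities $\theta\lambda$ and $(1-\theta)\lambda$. Let $\mathcal E$ be the event that $K(\Pi',S)\neq\emptyset$ and $\hat\beta(\Pi',S)\in K(\Pi'',S)$.

If $K(\Pi,S)\ne\emptyset$, then $\mathcal E$ occurs whenever the at most $d$ customers in Lemma 1(i) are marked. Hence $\Pr[\mathcal E]\ge\theta^d\Phi_\lambda(S)$. On the other hand, conditioning on $\Pi'$ and applying (2) to $\Pi''$ gives $\Pr[\mathcal E]\le e^{-(1-\theta)\lambda f^{\rm WC}(S)}$. ∎

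### 3.3 Stability under Deletion

Proposition 1 shows that deleting one location can destroy almost all of the worst-case value. The next theorem bounds the total amount of such fragility in a solution. For $L\ge1$, put
$$\rho=\big(1+\sqrt{2d/L}\big)^{-2}.$$

**Theorem 1 (Few locations are indispensable).** *For every $S$ and $L\ge1$, there are weights $p\in\mathbb R_+^S$ with $p(S)\le2(d+1)e^L$ such that*
$$
f^{\rm WC}(S\setminus R)\ge\rho\,f^{\rm WC}(S)\qquad\text{for all }R\subseteq S\text{ with }p(R)\le1.
$$

**Proof.** We may assume $f^{\rm WC}(S)>0$. Put $z=(\sqrt L+\sqrt{2d})^2$ and $\lambda=z/f^{\rm WC}(S)$. Apply Proposition 2 with $\theta=\sqrt{d/z}$. Since $\ln(1/\theta)\le1/\theta-1$ and $L,d\ge1$,
$$
\ln\Phi_\lambda(S)\le-(\sqrt z-\sqrt d)^2=-\big(\sqrt L+(\sqrt2-1)\sqrt d\big)^2\le-L-1 .
$$
If $K(\Pi,S)=\emptyset$, let $D(\Pi)$ be the first set satisfying Lemma 1(ii), in a fixed order of the subsets of $S$. Otherwise let $D(\Pi)=\emptyset$. Define
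$$p_j=2e^L\Pr[j\in D(\Pi)].$$
Then $p(S)\le2(d+1)e^L$.

If $K(\Pi,S\setminus R)\ne\emptyset$, then either $K(\Pi,S)\ne\emptyset$ or $R$ meets $D(\Pi)$. For $p(R)\le1$, this gives
$$\Phi_\lambda(S\setminus R)\le e^{-L-1}+\tfrac12e^{-L}\le e^{-L}.$$
The first inequality of Proposition 2 now yields $f^{\rm WC}(S\setminus R)\ge L/\lambda=\rho f^{\rm WC}(S)$. ∎

## 4 Robust Algorithms

### 4.1 The Approximation Guarantee

From now on we allow $N\ge1$ *models*. Each has its own zones, demands, noise laws, affine utilities and compact convex set in $\mathbb R^d$. We write $f_n$, $f_n^{\rm WC}$ and $\Phi^n_\lambda$ for the quantities of model $n$, and maximize $f^{\rm WC}=\min_nf_n^{\rm WC}$. The case $N=1$ is (RMCP). A larger $N$ describes, for example, a firm that is unsure which nesting structure is correct.

We count real arithmetic operations and random draws at unit cost. We assume that the noise can be sampled, which for a GEV model means sampling $\xi$ (see Stephenson, 2003, for logistic types). We also assume a solver that, given linear constraints, returns their lexicographic minimum over $B$ or reports infeasibility. For a polytope or an ellipsoid, this amounts to $d$ linear or second-order cone programs.

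Let $Q$ bound the total demand of each model, and let $\sigma\in(0,1]$ be given with $\mathrm{OPT}\ge\sigma Q$. We write $\mathrm{poly}$ for a polynomial in $m$, the number of zones, $d$, $1/\epsilon$ and $1/\sigma$, counting solver calls as steps. For GEV models, $1/\sigma$ can be replaced by $1+\log\log(3/\sigma)$; see Appendix A.3. For example, under one MNL model with $|v_{ij}|\le V$ we may take $\sigma=1/(1+e^V)$, so the dependence on $V$ is polylogarithmic.

For $\epsilon\in(0,1/2]$, define
$$
\theta=\frac\epsilon5,\qquad \Lambda=\frac1\theta\ln\frac{48N}{\theta^{2d}},\qquad k=\Big\lceil\frac\Lambda\theta\Big\rceil,\qquad C_0=\frac{10kN(d+1)}\theta,\qquad \eta=e^{-(\alpha-4\theta)\Lambda}.\tag{3}
$$

**Theorem 2 (Approximation under any convex uncertainty set).** *Suppose $L=\ln(C/C_0)\ge1$. There is a randomized algorithm that always returns a set $S$ with $|S|\le C$ and, with probability at least $2/3$, achieves*
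$$
f^{\rm WC}(S)\ \ge\ \frac{1-1/e-\epsilon}{\big(1+\sqrt{2d/L}\big)^2}\ \mathrm{OPT}.
$$
*Its expected running time is $(2^dN)^{O(\epsilon^{-1}\log(1/\epsilon))}\,\mathrm{poly}$.*

### 4.2 Learning the Sampling Rates

Fix a target value $T>0$, and put
$$\lambda=\Lambda/T,\qquad X=\{x\in\mathbb R^m_+:\ x([m])\le(1-\theta)C\},\qquad H=\lceil mC^2e^{2\Lambda}\rceil.$$
Each round below finds a parameter that defeats a small pilot solution. It then raises the sampling rates of the locations that capture fresh customers at that parameter.

**Algorithm 1 (Panel sampling for target $T$).** Start from $x^1=0$. For $h=1,\dots,H$:

1. Choose a model uniformly at random. In that model, independently draw $S'\sim\theta x^h$ and panels $\Pi'$ and $\Pi''$ of intensities $\theta\lambda$ and $(1-\theta)\lambda$.
2. If $K(\Pi',S')=\emptyset$, set $\ell_h\equiv0$. Otherwise, compute $\beta'=\hat\beta(\Pi',S')$. Let $J\subseteq[m]$ consist of the locations that capture some customer of $\Pi''$ at $\beta'$, and set
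$$\ell_h(x)=e^{-(1-\theta)x(J)}.$$
3. Let $x^{h+1}$ be the Euclidean projection onto $X$ of $x^h-\gamma\nabla\ell_h(x^h)$, where $\gamma=C/\sqrt{mH}$.

Finally, choose $h\in[H]$ uniformly and output a candidate $S\sim x^h$.

The analysis rests on two lemmas. The first shows that a small expected loss protects against all parameters at once.

**Lemma 2 (From one parameter to all parameters).** *In every round,*
$$
\mathbb E[\ell_h(x^h)\mid x^h]\ \ge\ \frac{\theta^{2d}}N\ \mathbb E_{S\sim x^h}\sum_{n}\Phi^n_\lambda(S).
$$

**Proof.** Fix $x=x^h$ and the model. Give each location $j$ an independent $\mathrm{Poisson}(x_j)$ number of tokens. The set $S$ of locations with a token satisfies $S\sim x$. Draw an independent panel $\Pi$ of intensity $\lambda$, and mark every token and every customer independently with probability $\theta$.

Let $S'$ and $S''$ be the sets of locations having a marked and an unmarked token, respectively. Let $\Pi'$ and $\Pi''$ be the marked and unmarked customers. These four objects are independent. Moreover, $S''\sim(1-\theta)x$, and the other three have the laws of Step 1.

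Let $\mathcal E$ be the event that $K(\Pi',S')\ne\emptyset$ and $\beta'\in K(\Pi'',S'')$. The second condition says that $S''\cap J=\emptyset$. Averaging over $S''$ therefore gives $\Pr[\mathcal E]=\mathbb E\,\ell_h(x)$ for this model.

Suppose $K(\Pi,S)\ne\emptyset$. The constraints of Lemma 1(i) involve at most $d$ customers and $d$ locations. With probability at least $\theta^{2d}$, these customers and one token of each of these locations are marked. In that case
$$\beta'=\hat\beta(\Pi,S)\in K(\Pi,S)\subseteq K(\Pi'',S''),$$
so $\mathcal E$ occurs. Thus $\Pr[\mathcal E]\ge\theta^{2d}\,\mathbb E\,\Phi_\lambda(S)$. Averaging over the models completes the proof. ∎

The second lemma will show that rates with a small loss exist. They are obtained by oversampling an optimal solution according to the weights of Theorem 1.

**Lemma 3 (Oversampling indispensable locations).** *Let $g$ be a nonnegative monotone submodular function on a finite set $S^*$. Let $T>0$ and $p\in\mathbb R_+^{S^*}$ be such that $g(S^*\setminus R)\ge T$ whenever $p(R)\le1$. Let $k$ be a positive integer, $0<\mu\le k/T$ and $0<s\le1$. If $y_j\ge s+4kp_j$ for all $j\in S^*$, then*
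$$
\mathbb E_{S\sim y}\,e^{-\mu g(S)}\le e^{-\kappa\mu T}+e^{-k},\qquad\text{where }\ \kappa=\alpha s\Big(1-\frac{\mu T}{2k}\Big).
$$

**Proof.** We reveal part of $S$ adaptively. Start with $A=R=\emptyset$. While $g(A)<T$ and some unrevealed $j$ satisfies $g(A\cup\{j\})-g(A)\ge T/k$, reveal the first such $j$. Add it to $A$ if $j\in S$, and to $R$ otherwise. At termination, $|A|\le k$.

Consider $Z=2^{-|A|}e^{y(R)/2}$. Revealing $j$ multiplies $Z$ by a factor with conditional expectation
$$u+\tfrac12(1-u^2)\le1,\qquad\text{where }u=e^{-y_j/2}.$$
Hence the final value satisfies $\mathbb EZ\le1$. If $p(R)>1$, then $y(R)>4k$, and so $Z>2^{-k}e^{2k}\ge e^k$. By Markov's inequality, $\Pr[p(R)>1]\le e^{-k}$.

Now condition on a final history with $p(R)\le1$. It suffices to bound the conditional expectation by $e^{-\kappa\mu T}$. This is immediate if $g(A)\ge T$.

Otherwise, list the unrevealed elements as $j_1,\dots,j_r$, and define
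$$w_l=g(A\cup\{j_1,\dots,j_l\})-g(A\cup\{j_1,\dots,j_{l-1}\}).$$
Monotonicity, submodularity and the stopping rule give $0\le w_l\le T/k$, as well as
$$
g(S)\ge g(A)+\sum_{l:\,j_l\in S}w_l,\qquad g(A)+\sum_lw_l=g(S^*\setminus R)\ge T .
$$
The unrevealed elements still belong to $S$ independently, each with probability at least $1-e^{-s}\ge\alpha s$. Using $1-e^{-t}\ge t(1-t/2)$ for $t\geq0$, we bound the conditional expectation by
$$
e^{-\mu g(A)}\prod_l\big(1-\alpha s(1-e^{-\mu w_l})\big)\le\exp\Big(-\mu g(A)-\kappa\mu\sum_lw_l\Big)\le e^{-\kappa\mu T}.\qquad∎
$$

Call a set $S$ *good for $T$* if $|S|\le C$ and $\Phi^n_\lambda(S)\le\eta/4$ for all $n$. Good sets can be recognized by sampling, as proved in Appendix A.2.

**Lemma 4 (Testing a candidate).** *For $\delta\in(0,1/2)$, there is a test using $O(N\eta^{-1}\log(N/\delta))$ panels with the following properties. It always rejects when $|S|>C$. With probability at least $1-\delta$, it accepts if $S$ is good for $T$ and rejects if $f^{\rm WC}(S)<(\alpha-4\theta)T$.*

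**Proof of Theorem 2.** We first show that, if $T\le\rho\,\mathrm{OPT}$, Algorithm 1 outputs a good set with probability at least $1/2$. We then search for $T$.

*Step 1: a vector with small loss.* Let $S^*$ be optimal. Apply Theorem 1 to $S^*$ in each model, and let $p$ be the sum of the $N$ weight vectors. Then $p(S^*)\le2N(d+1)e^L$. Moreover, whenever $p(R)\le1$, we have $f_n(S^*\setminus R,\beta)\ge T$ for every model $n$ and every parameter $\beta$ of that model.

Set $x^*_j=1-2\theta+5kp_j$ for $j\in S^*$, and $x_j^*=0$ otherwise. Since $e^L=C/C_0$, the definitions in (3) give $5kp(S^*)\le\theta C$. Hence $x^*\in X$. The vector $y=(1-\theta)x^*$ satisfies $y_j\ge1-3\theta+4kp_j$ on $S^*$.

Fix a round, and condition on the past, the model $n$, $S'$ and $\Pi'$. If $K(\Pi',S')=\emptyset$, the loss is zero. Otherwise, $\ell_h(x^*)$ is the probability that an independent set $S\sim y$ misses $J$. Averaging over $\Pi''$ and using (2), its conditional expectation is
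$$\mathbb E_{S\sim y}\,e^{-(1-\theta)\lambda f_n(S,\beta')}.$$
Apply Lemma 3 with $g=f_n(\cdot,\beta')$, $s=1-3\theta$ and $\mu=(1-\theta)\lambda$. Here $\mu T=(1-\theta)\Lambda\le\theta k$, so
$$\kappa\mu T\ge\alpha(1-3\theta)(1-\theta/2)(1-\theta)\Lambda\ge(\alpha-3\theta)\Lambda.$$
Since $k\ge\Lambda$, we obtain
$$
\mathbb E\,\ell_h(x^*)\le2e^{-(\alpha-3\theta)\Lambda}.\tag{4}
$$

*Step 2: the algorithm does almost as well.* Each $\ell_h$ is convex and satisfies $\|\nabla\ell_h\|^2\le m$ on $X$. Projection onto $X$ does not increase the distance to $x^*$, so
$$
\ell_h(x^h)-\ell_h(x^*)\le\frac{\|x^h-x^*\|^2-\|x^{h+1}-x^*\|^2}{2\gamma}+\frac{\gamma m}2 .
$$
As $\|x^1-x^*\|\le C$, the average of the right side over $h$ is at most $C\sqrt{m/H}\le e^{-\Lambda}$. Combine this with (4), Lemma 2 and the identity $N\theta^{-2d}=e^{\theta\Lambda}/48$. The output $S$ then satisfies
$$
\mathbb E\sum_n\Phi_\lambda^n(S)\le\frac{e^{\theta\Lambda}}{48}\cdot3e^{-(\alpha-3\theta)\Lambda}=\frac\eta{16}.
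$$
By Markov's inequality, the sum exceeds $\eta/4$ with probability at most $1/4$.

Also, $|S|$ is stochastically dominated by a Poisson variable of mean $(1-\theta)C$. Chebyshev's inequality gives $\Pr[|S|>C]\le1/(\theta^2C)\le1/4$, because $C\ge C_0\ge20/\theta^2$. Thus $S$ is good with probability at least $1/2$.

*Step 3: finding the target.* Put $T_a=\rho\sigma Q(1-\theta)^{-a}$ for $a=0,\dots,\bar a$, where $\bar a$ is the first index with $T_{\bar a}>Q$. Let $b=2+\lceil\log_2\bar a\rceil$ and $r=\lceil\log_2(6b)\rceil$.

To *probe* a target, run Algorithm 1 independently $r$ times and test each candidate with $\delta=1/(6br)$. The probe succeeds if some candidate is accepted. First probe $T_0$, and return $\emptyset$ if this fails. Otherwise, declare $T_{\bar a}$ a failure and bisect to find a success $T_a$ adjacent to a failure $T_{a+1}$. Return a candidate accepted at $T_a$.

There are at most $b$ probes. With probability at least $1-b2^{-r}-br\delta\ge2/3$, no test errs and every probed target $T\le\rho\,\mathrm{OPT}$ succeeds. In that case $T_0$ succeeds and $T_{a+1}>\rho\,\mathrm{OPT}$. Therefore
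$$
f^{\rm WC}(S)\ge(\alpha-4\theta)(1-\theta)\rho\,\mathrm{OPT}\ge(\alpha-\epsilon)\rho\,\mathrm{OPT}.
$$
The expected running time is $e^{O(\Lambda)}\mathrm{poly}$ by Appendix A.3, which is the stated bound. ∎

### 4.3 Consequences

**Corollary 1 (Three regimes).**

(i) *For fixed $d$, $N$ and $\epsilon$, the ratio $1-1/e-\epsilon$ is achievable in polynomial time for every budget.*

(ii) *There is an absolute constant $c>0$ such that, if $N=1$ and $d\le c\,\epsilon^2\ln C$, the same ratio is achievable in polynomial time with an absolute exponent.*

(iii) *If $N=1$ and $C\ge d^3$, the ratio $\Omega(\min\{1,(\log C)/d\})$ is achievable in time $2^{O(d)}\mathrm{poly}$.*

**Proof.** For (i) and (ii), it suffices to obtain the ratio $\alpha-2\epsilon$. Put $C_1=C_0e^{8d/\epsilon^2}$. If $C\ge C_1$, then $\rho\ge1-2\sqrt{2d/L}\ge1-\epsilon$, and Theorem 2 gives this ratio.

For $N=1$, both $\ln C_1$ and $\Lambda$ are $O(d/\epsilon^2)$. The hypothesis of (ii), with $c$ small enough, thus gives $C\ge C_1$ and $e^{\Lambda}\le C\le m$. This proves (ii).

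For (i), it remains to treat $C<C_1$. Run Step 3 with $1$ in place of $\rho$, taking as candidates all $r\le(m+1)^C$ feasible sets. If $T\le\mathrm{OPT}$, an optimal set is good, because Proposition 2 gives
$$\Phi^n_\lambda(S^*)\le\theta^{-d}e^{-(1-\theta)\Lambda}\le\eta/4.$$
Step 3 then yields the ratio $\alpha-\epsilon$. The time is polynomial because $C_1$ is constant.

For (iii), take $\epsilon=1/2$. Then $C_0=O(d^2)=O(C^{2/3})$, so $L\ge\frac14\ln C\geq1$ once $C$ exceeds an absolute constant. Now use $\rho\ge1/(2+4d/L)$. For smaller $C$, the dimension is bounded and (i) applies. ∎

Next, suppose that tastes vary across customers, and that their distribution $\nu$ on $B$ is known only through moment bounds. Let $g_1,\dots,g_r$ be continuous convex functions, and assume that
$$\mathcal P=\{\nu:\ \mathbb E_\nu\, g_t(\beta)\le0\text{ for all }t\in[r]\}$$
is nonempty. This covers prescribed means together with upper bounds on variances. Define $F(S)=\inf_{\nu\in\mathcal P}\mathbb E_\nu f(S,\beta)$. We assume that the solver also handles the convex constraints built from the $g_t$ below.

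**Corollary 2 (Distributionally robust MCP).** *For fixed $d$, $r$ and $\epsilon$, a randomized polynomial-time algorithm returns a set $S$ with $|S|\le C$ that, with probability at least $2/3$, satisfies*
$$F(S)\ge(1-1/e-\epsilon)\max_{|S'|\le C}F(S')-\epsilon Q.$$

**Proof.** Fix $S$ and $\nu\in\mathcal P$. By Carathéodory's theorem, some law with at most $r+2$ atoms has the same expectations of $f(S,\cdot),g_1,\dots,g_r$. Round its weights down to multiples of $1/D$, where $D=\lceil(r+2)/\epsilon\rceil$. Place the removed mass, which is at most $\epsilon$, at its own barycenter. The new law lies in $\mathcal P$ by Jensen's inequality, and the objective rises by at most $\epsilon Q$.

Let $\hat F$ be the infimum over laws in $\mathcal P$ with at most $r+3$ atoms and weights that are multiples of $1/D$. We have shown that $F\le\hat F\le F+\epsilon Q$.

For each weight vector $w$, the admissible atoms $(\beta_1,\dots,\beta_{r+3})$ form a compact convex subset of $\mathbb R^{(r+3)d}$. We discard $w$ if this set is empty. The objective $\sum_lw_lf(S,\beta_l)$ is a model with zones $(i,l)$ and demands $w_lq_i$. Thus $\hat F$ is the worst-case objective of at most $(D+1)^{r+3}$ models.

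Apply Corollary 1(i) to $\hat F$ with $\sigma=\epsilon$. This proves the claim if $\max\hat F\ge\epsilon Q$. Otherwise, every feasible set satisfies it. ∎

## 5 Hardness Results

We now show that the loss $(\log C)/d$ is unavoidable. The randomized exponential time hypothesis (ETH) states that 3-SAT on $n$ variables has no bounded-error algorithm running in time $2^{o(n)}$.

**Theorem 3 (The dependence on dimension is optimal).** *Let $d=d(C)$ be a polynomial-time computable integer function with $2400\ln C\le d(C)=o(C)$. Consider instances of (RMCP) under MNL with budget $C\ge 2$, where $B\subset\mathbb R^{d(C)}$ is a polytope given by its vertices. Suppose that an algorithm running in time $2^{O(d)}$ times a polynomial in the input length achieves the ratio $2400(\ln C)/d$ with probability at least $2/3$. Then randomized ETH fails. If also $d=O(\log C)$, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

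**Proof.** We reduce from deciding whether a graph with vertex set $[m]$ and edge set $E$ has a vertex cover of size at most $C$. By the standard kernel (Buss and Goldsmith, 1993), we may assume $1\le|E|\le C^2$ and $2\le C\le m\le2C^2$. This problem is NP-hard, and a bounded-error $2^{o(C)}$-time algorithm for it refutes randomized ETH (Impagliazzo et al., 2001).

*The uncertainty set.* Put $r=\lceil\log_2(8C^2)\rceil\le9\ln C$ and $t=\lfloor d/(16r)\rfloor\ge1$. Choose $r$ disjoint blocks of $16t$ coordinates in $[d]$. For each edge $u$, form a set $J_u$ by choosing one coordinate uniformly and independently from each block. We require that
$$
\Big|\bigcup_{u\in U}J_u\Big|>\frac{r|U|}2\qquad\text{for all }U\subseteq E\text{ with }1\le|U|\le t.\tag{5}
$$
For a fixed $U$, expose the $r|U|$ choices in turn. Each repeats an earlier choice with conditional probability at most $1/16$. If (5) fails, at least half of the choices are repeats, which has probability at most $2^{r|U|}16^{-r|U|/2}=2^{-r|U|}$. A union bound gives total failure probability at most $\sum_{l\ge1}8^{-l}=1/7$. We check (5) in time $2^{O(d)}\mathrm{poly}(C)$ and resample until it holds.

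As in expander codes (Sipser and Spielman, 1996), (5) implies that each such $U$ has a coordinate lying in exactly one $J_u$ with $u\in U$. Let $\chi_u$ be the indicator vector of $J_u$, and put $B=\operatorname{conv}\{\chi_u:u\in E\}$.

*The zones.* The locations are the vertices of the graph. Put $\tau=(2d)^{-d-1}$. There are two kinds of zones.

- For each $a\in[d]$, a *coordinate zone* has demand 1. Every location has utility $M(\beta_a/\tau-1)$ in it.
- For each triple $(W,a,u)$ such that $W\subseteq[d]$ and $u$ is the only edge with $a\in J_u\subseteq W$, a *guard zone* has demand $d$. The endpoints of $u$ have utility
$$M\Big(\frac{\beta_a-\sum_{b\notin W}\beta_b}{\tau}-1\Big)$$
in it, and all other locations have utility $-M$.

The total demand is $Q\le d+d^22^d$. Take $M=\lceil\log_2(Qm)\rceil$, so that $Qme^{-M}\le1$. The instance can be written down in time $2^{O(d)}\mathrm{poly}(C)$.

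*A set that misses an edge has value at most $r+1$.* Suppose that $S$ contains no endpoint of $u_0$, and take $\beta=\chi_{u_0}$. In coordinate zones outside $J_{u_0}$ and in guard zones of $u_0$, all open locations have utility $-M$.

For a guard zone $(W,a,u)$ with $u\ne u_0$, uniqueness implies that $a\notin J_{u_0}$ or $J_{u_0}\not\subseteq W$. Hence $\beta_a-\sum_{b\notin W}\beta_b\le0$, and all utilities in that zone are at most $-M$. It follows that $f(S,\beta)\le r+Qme^{-M}\le r+1$.

*A vertex cover has value at least $rt/4$.* Let $S$ be a vertex cover, and let $\beta\in B$. Among the $d+1$ disjoint intervals $[(2d)^{-l-1},(2d)^{-l})$, for $l=0,\dots,d$, one contains no coordinate of $\beta$. Let $s$ be its right endpoint, and put $W=\{a:\beta_a\ge s\}$. Then
$$\sum_{b\notin W}\beta_b\le s/2<1\qquad\text{and}\qquad s/2\ge\tau.$$
Under MNL, an open location with nonnegative utility ensures that at least half of a zone's demand is captured. If $|W|>rt/2$, the coordinate zones in $W$ therefore contribute at least $rt/4$.

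Otherwise, let $U=\{u:J_u\subseteq W\}$. This set is nonempty: if it were empty, $\sum_{b\notin W}\beta_b\ge1$ would hold at every $\chi_u$, and hence throughout $B$. Also $|U|<t$, since (5) applied to $t$ edges of $U$ would give $|W|>rt/2$. So some coordinate $a$ lies in exactly one $J_u$ with $u\in U$, and $(W,a,u)$ is a guard zone.

In that zone, $\beta_a-\sum_{b\notin W}\beta_b\ge s/2\ge\tau$. Since $S$ contains an endpoint of $u$, the zone contributes at least $d/2\ge rt/4$.

*Conclusion.* We have $t\ge d/(32r)$, so
$$\frac{r+1}{rt/4}\le\frac8t\le\frac{256r}d<\frac{2400\ln C}d .$$
If a vertex cover of size at most $C$ exists, the assumed algorithm thus outputs one with probability at least $2/3$. Checking its output decides the problem in expected time $2^{O(d)}\mathrm{poly}(C)$. This is $2^{o(C)}$, and it is polynomial when $d=O(\log C)$. ∎

**Remark 1 (Affine utilities matter).** A competitor whose utility is the maximum of two affine functions already makes the problem inapproximable for $d=1$. Number the edges of a graph $1,\dots,|E|$, and let $B=[1,|E|]$. Give edge $u$ an MNL zone of unit demand. In it, the competitor has utility $M|\beta-u|$, the endpoints of $u$ have utility $M/2$, and the other vertices have utility $-M/2$. Every vertex cover has worst-case value at least $1/2$, while every other set has value at most $m|E|e^{-M/2}$.

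## 6 Conclusion

Robustness destroys the submodularity of the MCP, but the guarantee $1-1/e-\epsilon$ survives over every convex uncertainty set of fixed dimension. This holds when zones are coupled and under any additive random utility model. For $C\ge d^3$ and under randomized ETH, a constant ratio is achievable in time $2^{O(d)}\mathrm{poly}$ exactly when $d=O(\log C)$. Beyond that point the optimal ratio is $\Theta((\log C)/d)$.

Our constants are large, and we make no claim of practical efficiency. The results also say little about many independently uncertain zones, where $d$ is large. Natural next questions are the optimal ratio for budgets between $d$ and $d^2$, and an extension to matroid constraints.

# Appendix

## A Proofs

### A.1 Proof of Lemma 1

Helly's theorem states that a finite family of convex sets in $\mathbb R^d$ with empty intersection has a subfamily of at most $d+1$ sets with empty intersection. Applying it to $B$ and the constraints gives (ii).

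For (i), let $B^<$ be the set of points of $B$ that lexicographically precede $\hat\beta(\Pi,S)$. This set is convex, and none of its points satisfies all the constraints. Apply Helly's theorem to $B^<$ and the constraints. The resulting subfamily must include $B^<$, because $\hat\beta(\Pi,S)$ satisfies every constraint. It therefore includes at most $d$ constraints. Every subsystem containing them admits $\hat\beta(\Pi,S)$ and excludes all of $B^<$. ∎

### A.2 Proof of Lemma 4

Reject if $|S|>C$. Otherwise, draw $H'=\lceil12\eta^{-1}\ln(N/\delta)\rceil$ independent panels of intensity $\lambda$ in each model. Accept if, in every model, at most $\eta H'/2$ of them have $K(\Pi,S)\ne\emptyset$.

If $S$ is good, Chernoff's bound gives rejection probability at most $Ne^{-\eta H'/12}\le\delta$. If $f^{\rm WC}(S)<(\alpha-4\theta)T$, Proposition 2 gives $\Phi^n_\lambda(S)>\eta$ for some $n$. The acceptance probability is then at most $e^{-\eta H'/8}\le\delta$. ∎

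### A.3 Proof of the Running Time in Theorem 2

Since $1/\rho\le2+4d$, the number of probes is $b=O(\log(\epsilon^{-1}\log(6d/\sigma)))$. Each probe uses $e^{O(\Lambda)}m^{O(1)}\log b$ panels, solver calls and projections. Every target is at least $\rho\sigma Q$, so each panel has expected size at most $\Lambda/(\rho\sigma)$. This proves the bound for general noise laws.

For GEV models, the customers need not be generated individually. The sets $K(\Pi,S)$ and $J$ depend only on the coordinatewise maximum of the noise vectors in each zone. Condition on the number of customers in zone $i$, assumed positive, and on their exponential variables $E_1,E_2,\dots$. Let $\Gamma$ be the sum of these variables. By homogeneity, the coordinatewise maximum is at most $t$ with probability
$$\prod_l\exp\big(-E_lG^i(e^{-t_1},\dots,e^{-t_m})\big)=\exp\big(-\Gamma\,G^i(e^{-t_1},\dots,e^{-t_m})\big).$$
It therefore has the law of $(\xi_j+\ln\Gamma)_{j\in[m]}$.

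Each zone thus requires one Poisson count, one gamma variable and one draw of $\xi$. Poisson and gamma variables can be generated in constant expected time, uniformly in their parameters (Devroye, 1986). Hence $\sigma$ enters the running time only through $b$. ∎
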